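# In fixed dimension, the modified block Newton iteration converges from most starts within distance γ^{o(1)} of an invariant subspace with gap γ

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified block Newton method (MBNM) of Lösche, Schwetlick and Timmermann refines an approximation to an invariant subspace $\mathscr S$ of a real symmetric matrix $A$. Let $\|A\|=1$, and let $\gamma>0$ be the gap between the eigenvalues belonging to $\mathscr S$ and the others. A start at distance $\sqrt{2\gamma}$ can send the method to a wrong subspace. We show that such starts are rare. Fix the order $n$ and numbers $\eta,\varepsilon>0$. For every $A$, every $\mathscr S$ and every radius $\tau\le\min\{\tau_0,\gamma^\eta\}$, MBNM converges cubically to $\mathscr S$ from all but a fraction $\varepsilon$ of the starts within distance $\tau$. The constant $\tau_0$ depends only on $n,\eta,\varepsilon$ and is not explicit. The eigenvalues may be multiple, interlaced, or clustered on any number of scales. We also show that MBNM converges from the corresponding invariant subspace of every symmetric $A+V$ with $\|V\|<\gamma/2$, and that $1/2$ is optimal. All results refer to exact arithmetic.

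*Keywords:* Symmetric eigenvalue problem; Invariant subspace; Block Newton method; Basin of attraction; Small denominators

## 1. Introduction

How good must an approximate invariant subspace be before Newton's method can refine it? Let $A\in\mathbb R^{n,n}$ be symmetric, with

$$AU=U\Lambda,\qquad U=[U_1|U_2]\ \text{orthogonal},\qquad \Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)=\operatorname{diag}(\lambda_1,\dots,\lambda_n). \tag{1}$$

Here $U_1$ has $p\ge1$ columns and $U_2$ has $q=n-p\ge 1$ columns. The target is $\mathscr S=\operatorname{im}U_2$. Our only assumption on the spectrum is

$$\gamma:=\operatorname{dist}(\sigma(\Lambda_1),\sigma(\Lambda_2))>0. \tag{2}$$

Norms without subscript are Euclidean or spectral. The largest angle between an iterate $\mathscr S_k$ and $\mathscr S$ is denoted by $\varphi_k$.

Lösche, Schwetlick and Timmermann [11] introduced MBNM to track $\mathscr S$ in continuation problems, and proved local quadratic convergence. The method is closely related to Chatelin's iteration [5] and is a Newton method on the Grassmann manifold [1,8,10]. Its local convergence is in fact cubic [1].

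The available convergence theorems, such as those in [6,11], need an initial error below a fixed power of $\gamma$. In the worst case this is unavoidable: Example 4.1 has $\|A\|=1$ and $\sin\varphi_0<\sqrt{2\gamma}$, and the method finds a wrong subspace. The deterioration of the basins of attraction for small gaps is studied in [1], and it is listed as a limitation in [11].

One experiment in [11, Table 4] points the other way. For the Wilkinson matrix with $\gamma\approx7\cdot10^{-9}$, two of five random starts reached the target. They had $\sin\varphi_0=0.083$ and $0.165$, thousands of times larger than $(\gamma/\|A\|)^{1/2}$.

We prove that typical starts behave much better than the worst ones, for every spectrum. Let

$$\mathscr S_0=\operatorname{im}(U_2+\tau U_1G), \tag{3}$$

where $G\in\mathbb R^{p,q}$ is random with a fixed probability density. If $G$ is uniform on the unit ball, then $\mathscr S_0$ ranges over all subspaces with $\tan\varphi_0\le\tau$. This is the measure meant in the abstract. For fixed $n$ and $\varepsilon>0$ we obtain the following.

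* For each fixed $N$ and small $\tau$, with probability at least $1-\varepsilon$, the first $N$ iterates stay within $O(\tau)$ of $\mathscr S$, and each of these steps multiplies the residual norm by $O(\tau^2)$. *Neither the constants nor the admissible range of $\tau$ depend on the eigenvalues* (Theorem 3.6).
* For each fixed $\eta>0$ and all $\tau\le\min\{\tau_0,(\gamma/\|A\|)^\eta\}$, the method converges cubically to $\mathscr S$ with probability at least $1-\varepsilon$. The constant $\tau_0$ does not depend on $A$ (Theorem 3.7).

Thus the radius of convergence for most starts is at least $(\gamma/\|A\|)^{o(1)}$. We are not aware of an earlier estimate of this kind.

For $q=1$ the method is the Rayleigh quotient iteration. It converges from almost every start by the work of Parlett and Kahan, see [13], and of Batterson and Smillie [2]. That theorem does not say which eigenvector is found. Regions associated with a given eigenvector are studied in [12].

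Section 2 describes one step and gives a sharp region of guaranteed convergence. Section 3 shows that most starts reach this region. Section 4 contains examples, and Section 5 conclusions.

## 2. The block Newton step

Let $Z$ be an orthonormal basis of a $q$-dimensional subspace $\mathscr Z$, and let $[Z|Z_\perp]$ be orthogonal. Put

$$M=Z^TAZ,\qquad C=Z_\perp^TAZ_\perp,\qquad B=Z_\perp^TAZ,\qquad r(\mathscr Z)=\|B\|=\|AZ-ZM\|.$$

MBNM uses a basis of Ritz vectors, so that $M=\operatorname{diag}(\mu_i)$, and solves

$$\begin{bmatrix}A-\mu_iI&Z\\Z^T&0\end{bmatrix}\begin{bmatrix}\Delta z_i\\-\Delta m_i\end{bmatrix}=\begin{bmatrix}(AZ-ZM)\mathbf e^i\\0\end{bmatrix},\qquad i=1,\dots,q. \tag{4}$$

The next subspace is $\mathscr Z^+=\operatorname{im}(Z-\Delta Z)$. With $\Delta Z=-Z_\perp K$ this becomes

$$H(K):=CK-KM=-B,\qquad \mathscr Z^+=\operatorname{im}(Z+Z_\perp K). \tag{5}$$

Form (5) holds in any orthonormal bases. We call the step *defined* if the matrices in (4) are nonsingular, that is, if $\sigma(M)\cap\sigma(C)=\emptyset$.

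For $q=1$ and $t=1$, the first lemma is the monotonicity of the residual found by Parlett and Kahan.

**Lemma 2.1.** *Let the step be defined, and put $\mathscr Z_t=\operatorname{im}(Z+tZ_\perp K)$. Then $r(\mathscr Z_t)\le r(\mathscr Z)$ for $0\le t\le1$, and*

$$r(\mathscr Z^+)\le\frac{\|K\|^2}{1+\|K\|^2}\,r(\mathscr Z). \tag{6}$$

**Proof.** The columns of $Z_\perp-tZK^T$ span $\mathscr Z_t^\perp$. By (5),

$$(Z_\perp-tZK^T)^TA(Z+tZ_\perp K)=(1-t)B-t^2KB^TK.$$

Put $L=tK(I+t^2K^TK)^{-1/2}$. After normalizing both bases, the off-diagonal block is

$$B_t=(1-t)(I-LL^T)^{1/2}B(I-L^TL)^{1/2}-LB^TL.$$

For unit vectors $x,y$ write $\|L^Tx\|=\sin\psi$ and $\|Ly\|=\sin\psi'$ with $\psi,\psi'\in[0,\pi/2]$. Then

$$|x^TB_ty|\le\|B\|(\cos\psi\cos\psi'+\sin\psi\sin\psi')\le\|B\|.$$

For $t=1$ we have $B_1=-LB^TL$, which gives (6). □

We use the following theorem from [4]; see [3, Section VII.2] for the constant. If the spectra of two symmetric matrices $C,M$ have distance at least $d>0$, then

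$$\|X\|\le\frac{\pi}{2d}\,\|CX-XM\|\qquad\text{for all }X. \tag{7}$$

Let $\mathscr B$ be the set of $q$-dimensional subspaces $\mathscr Z$ such that $r(\mathscr Z)<\gamma/2$ and every Ritz value of $\mathscr Z$ has distance less than $\gamma/2$ from $\sigma(\Lambda_2)$. Write $r_k=r(\mathscr S_k)$.

**Proposition 2.2.** *Assume (2).*

*i) If $\mathscr S_0\in\mathscr B$, then all steps are defined, all iterates lie in $\mathscr B$, $r_k\to0$, and*

$$\sin\varphi_k\le\frac{\pi r_k}{\gamma},\qquad r_{k+1}\le\frac{\pi^2}{4(\gamma-2r_0)^2}\,r_k^3.$$

*ii) If $V$ is symmetric and $\|V\|<\gamma/2$, then $\mathscr B$ contains the invariant subspace of $A+V$ belonging to its eigenvalues within $\gamma/2$ of $\sigma(\Lambda_2)$.*

*iii) If $r(\mathscr Z)\le\gamma/3$ and $\angle(\mathscr Z,\mathscr S)<\pi/3$, then $\mathscr Z\in\mathscr B$.*

**Proof.** Suppose $r=r(\mathscr Z)<\gamma/2$. By Weyl's theorem, the ordered eigenvalues of $\operatorname{diag}(M,C)$ and of $A$ differ by at most $r$. The open $\gamma/2$-neighborhoods of $\sigma(\Lambda_1)$ and $\sigma(\Lambda_2)$ are disjoint. This has two consequences.

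First, a continuous path of subspaces that starts in $\mathscr B$ and satisfies $r<\gamma/2$ stays in $\mathscr B$. Second, on $\mathscr B$ the eigenvalues of $M$ lie within $r$ of $\sigma(\Lambda_2)$, and, by counting, those of $C$ lie within $r$ of $\sigma(\Lambda_1)$.

i) On $\mathscr B$ the step is therefore defined, and (7) gives $\|K\|\le\pi r/(2(\gamma-2r))$. By Lemma 2.1 the path $\mathscr Z_t$ stays in $\mathscr B$. Now (6) gives geometric decay of $r_k$ as well as the cubic estimate. For the angle, apply (7) to $X=U_1^TZ$. It satisfies $\|X\|=\sin\angle(\mathscr Z,\mathscr S)$ and $\Lambda_1X-XM=U_1^T(AZ-ZM)$, and we can take $d=\gamma/2$.

ii) The corresponding subspaces of $A+tV$, $0\le t\le1$, form a continuous path from $\mathscr S$ with $r\le t\|V\|$.

iii) Otherwise some Ritz value lies within $r$ of $\sigma(\Lambda_1)$. Its unit Ritz vector satisfies $\|U_2^Tz\|\le r/(\gamma-r)\le1/2$, which contradicts the bound on the angle. □

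## 3. Convergence analysis

Outside $\mathscr B$ the errors of the Ritz values may be far larger than $\gamma$, and the operator $H$ in (5) may be singular. Two things have to be shown. The eigenvalues of $M$ and $C$ must not come much closer to each other than they are to $\sigma(A)$. And wherever a denominator in (5) is small, the corresponding entry of $B$ must be smaller by a factor $\tau$.

The first fact will follow from the symmetry of the method under sign changes of the eigenvectors. The second will follow from its approximate symmetry under rotations of two eigenvectors.

We fix $p,q$ and assume without loss of generality that $U=I$. Put $\mathcal I_1=\{1,\dots,p\}$ and $\mathcal I_2=\{p+1,\dots,n\}$. The rows of $G$ are indexed by $\mathcal I_1$ and its columns by $\mathcal I_2$.

### 3.1. Orders of magnitude

To get estimates that are uniform in the spectrum, we treat an arbitrary sequence of diagonal matrices $A_\ell$ satisfying (2), together with positive numbers $\tau_\ell\to0$.

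Let $\mathbb K$ be the ordered field of real sequences modulo a fixed nonprincipal ultrafilter. An equation or inequality holds in $\mathbb K$ if it holds on a set of indices $\ell$ belonging to the ultrafilter. Ritz pairs, Newton steps and derivatives are formed term by term. The given sequences define $\lambda_1,\dots,\lambda_n,\tau\in\mathbb K$.

Write $x\lesssim y$ if $|x|\le c|y|$ for some real $c$, and $x\asymp y$ if also $y\lesssim x$. For a matrix, $X\lesssim y$ refers to every entry. Any two elements of $\mathbb K$ are comparable under $\lesssim$. An element $x\lesssim1$ is *finite* and has a real limit $\operatorname{st}x$ along the ultrafilter. It is *infinitesimal* if $\operatorname{st}x=0$.

Let $\mathbb F=\mathbb Q(\lambda_1,\dots,\lambda_n,\tau)\subset\mathbb K$. The limits of its finite elements form a countable field $\mathbb F_0\subset\mathbb R$. Call $G\in\mathbb K^{p,q}$ *generic* if it is finite and the entries of $\operatorname{st}G$ are algebraically independent over $\mathbb F_0$. Through Lemma 3.5 we consider the start (3) with a generic $G$.

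For $\nu\in\mathbb Z^{p,q}$ put $G^\nu=\prod G_{ab}^{\nu_{ab}}$. Let $\operatorname{odd}(\nu)\subset\{1,\dots,n\}$ be the set of indices of the rows and columns of $\nu$ that have odd sum. A sign matrix is a matrix $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)=\operatorname{diag}(s_a)$ with $s_a=\pm1$.

**Lemma 3.1.**

*i) The entries of $G$ are algebraically independent over $\mathbb F$. Let $D$ be a derivation of $\mathbb F(G)$ that vanishes on $\mathbb F$ and maps each entry of $G$ to an integer combination of entries. Then $Df\lesssim f$ for all $f\in\mathbb F(G)$.*

*ii) There is a valuation $v$ on $\mathbb K$ with the following properties. The inequality $v(x)\ge v(y)$ implies $x\lesssim y$. Infinitesimal elements have positive value. The values $v(G_{ab})$ are linearly independent over $\mathbb Z$ modulo $\Gamma:=v(\mathbb F\setminus\{0\})$.*

*iii) Suppose that $0\ne f\in\mathbb F(G)$ satisfies $f(\Sigma_1G\Sigma_2)=f(G)\prod_{a\in J}s_a$ for all sign matrices. Then $v(f)\in\Gamma+v(G^\nu)$ with $\operatorname{odd}(\nu)=J$.*

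**Proof.** i) Divide a nonzero polynomial $f$ over $\mathbb F$ by its coefficient of largest modulus, and apply $\operatorname{st}$. The result is a nonzero polynomial over $\mathbb F_0$, which does not vanish at $\operatorname{st}G$. Hence $f(G)$ has the order of magnitude of its largest coefficient. The coefficients of $Df$ are integer combinations of those of $f$, so $Df\lesssim f$. The quotient rule extends this to $\mathbb F(G)$.

ii) The lexicographically smallest exponent of a polynomial defines a valuation on $\mathbb F_0(\operatorname{st}G)$ that is trivial on $\mathbb F_0$. Every valuation extends to every larger field (Chevalley's theorem, see [9]). Let $v_0$ be an extension to $\mathbb R$.

The finite $x\in\mathbb K$ with $v_0(\operatorname{st}x)\ge0$ form a valuation ring. Its valuation $v$ has the first two properties. If $v(G^\nu)=v(x)$ with $x\in\mathbb F$, then $x\asymp G^\nu\asymp1$ and $v_0(\operatorname{st}G^\nu)=v_0(\operatorname{st}x)=0$. Thus $\nu=0$.

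iii) By ii), every nonzero polynomial in $G$ has exactly one term of least value, and these terms multiply when polynomials are multiplied. Write $f=g/h$ and compare the terms of least value in

$$g(\Sigma_1G\Sigma_2)\,h(G)=g(G)\,h(\Sigma_1G\Sigma_2)\prod_{a\in J}s_a.$$

The sign change multiplies $G^\nu$ by $\prod_{a\in\operatorname{odd}(\nu)}s_a$, and the claim follows. □

### 3.2. The denominators

Call $\mathscr S_k$ *admissible* if the first $k$ steps are defined and

$$\mathscr S_k=\operatorname{im}\begin{bmatrix}T\\I\end{bmatrix}\quad\text{with}\quad T\lesssim\tau.$$

Put $\delta(x)=\min_a|x-\lambda_a|$. Ritz vectors have norm one, and subscripts on vectors denote components.

**Lemma 3.2.** *Let $\mathscr S_k$ be admissible.*

*i) Every Ritz pair $(\mu,z)$ of $\mathscr S_k$ or of $\mathscr S_k^\perp$ satisfies $|\lambda_a-\mu|z_a^2\lesssim\delta(\mu)$ for all $a$.*

*ii) If moreover $\delta(\mu)\neq0$, then $\mu$ is a simple Ritz value of that subspace, and $D\mu\lesssim\delta(\mu)$ for every $D$ as in Lemma 3.1.*

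*iii) If $\mu$ is a Ritz value of $\mathscr S_k$ and $\theta$ is one of $\mathscr S_k^\perp$, then $\mu\ne\theta$ and $\delta(\mu)+\delta(\theta)\lesssim\mu-\theta$.*

**Proof.** The Newton step is a rational map of subspaces and commutes with sign matrices. Hence $T$ has entries in $\mathbb F(G)$, and $T(\Sigma_1G\Sigma_2)=\Sigma_1T(G)\Sigma_2$.

Let $P_I$ be the minor of $\begin{bmatrix}T\\I\end{bmatrix}$ with row set $I$, where $|I|=q$. Then $P_{\mathcal I_2}=1$, and a sign change multiplies $P_I$ by the product of the $s_a$ over the symmetric difference $I\triangle\mathcal I_2$. For nonzero minors, Lemma 3.1 gives

$$v(P_I/P_J)\in\Gamma+v(G^\nu)\quad\text{with}\quad\operatorname{odd}(\nu)=I\triangle J. \tag{8}$$

In particular, $2v(P_I/P_J)\notin\Gamma$ if $I\ne J$. By the Cauchy–Binet formula, the Ritz values of $\mathscr S_k$ are the roots of

$$f(x)=\sum_IP_I^2\prod_{a\in I}(x-\lambda_a).$$

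*Case 1: $\delta(\mu)=0$.* Put $\mathcal N=\{a:\lambda_a=\mu\}$ and

$$h=\min\{|I\cap\mathcal N|:P_I\ne0\}=\dim(\mathscr S_k\cap\ker(A-\mu I)).$$

The coefficient of $(x-\mu)^h$ in $f$ is a combination of the $P_I^2$ with $|I\cap\mathcal N|=h$, with nonzero coefficients in $\mathbb F$. Its nonzero terms have different values by (8), so it does not vanish. Thus $\mu$ has multiplicity exactly $h$, and $z$ is an eigenvector of $A$. This proves i). Since $\mathscr S_k\cap\mathscr S^\perp=\{0\}$, we also have $\mu\in\sigma(\Lambda_2)$.

*Case 2: $\delta(\mu)\ne0$.* Put

$$\rho=\max_av(\mu-\lambda_a),\qquad\mathcal N=\{a:v(\mu-\lambda_a)=\rho\},\qquad t_I=P_I^2\prod_{a\in I}(\mu-\lambda_a).$$

For $a\in\mathcal N$ and $b\notin\mathcal N$ we have $\mu-\lambda_a\asymp\delta(\mu)$ and $v(\mu-\lambda_b)=v(\lambda_a-\lambda_b)\in\Gamma$.

Call $I$ *dominant* if $v(t_I)$ is minimal. Since $\sum t_I=0$ and $t_{\mathcal I_2}\ne0$, there are at least two dominant sets.

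For $a\in I\setminus J$ we have the Plücker relation $P_IP_J=\sum_{b\in J\setminus I}\pm P_{I-a+b}P_{J-b+a}$. It provides some $b\in J\setminus I$ with

$$v(P_{I-a+b})+v(P_{J-b+a})\le v(P_I)+v(P_J). \tag{9}$$

This is the exchange property of valuated matroids [7]. The same inequality follows for the $t$'s. Hence, if $I$ and $J$ are dominant, so is $I-a+b$.

Consider two dominant sets with symmetric difference $\{a,b\}$. By (8), exactly one of $a,b$ lies in $\mathcal N$, and

$$\rho\in\Gamma+2v(G^\nu)\quad\text{with}\quad\operatorname{odd}(\nu)=\{a,b\}. \tag{10}$$

The value $\rho$ determines $\nu$, and therefore the pair $\{a,b\}$. By the exchange property, every element in the symmetric difference of any two dominant sets belongs to this pair. So there are exactly two dominant sets. We label them $I$ and $J=I-a+b$, with $a\in\mathcal N$ and $b\notin\mathcal N$.

We claim that

$$a\in\mathcal I_2. \tag{11}$$

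If not, apply (9) to $I$ and $\mathcal I_2$. This gives $a'\in\mathcal I_2\setminus I$ with $v(P_{I-a+a'})+v(T_{aa'})\le v(P_I)$. But $v(T_{aa'})>0$ and $v(\mu-\lambda_{a'})\le\rho$. Hence $v(t_{I-a+a'})<v(t_I)$, a contradiction.

Put $h_{I'}=\sum_{a'\in I'}(\mu-\lambda_{a'})^{-1}$. Using $\sum t_{I'}=0$ we obtain

$$f'(\mu)=\sum_{I'\ne J}t_{I'}(h_{I'}-h_J).$$

The term with $I'=I$ has value $v(t_I)-\rho$, and all other terms have larger value. Thus $\mu$ is simple, and

$$t_{I'}/f'(\mu)\lesssim\delta(\mu)\qquad\text{for all }I'.$$

For a fixed subspace, $z_{a'}^2=\partial\mu/\partial\lambda_{a'}$. Implicit differentiation of $f(\mu)=0$ therefore gives

$$(\mu-\lambda_{a'})z_{a'}^2=\sum_{I'\ni a'}\frac{t_{I'}}{f'(\mu)},\qquad D\mu=-2\sum_{P_{I'}\ne0}\frac{DP_{I'}}{P_{I'}}\,\frac{t_{I'}}{f'(\mu)}.$$

This proves i) and ii) for $\mathscr S_k$. The same proof applies to $\mathscr S_k^\perp=\operatorname{im}\begin{bmatrix}I\\-T^T\end{bmatrix}$, with $\mathcal I_1$ and $\mathcal I_2$ interchanged.

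It remains to prove iii). If $\delta(\mu)=\delta(\theta)=0$, then $\mu\in\sigma(\Lambda_2)$ and $\theta\in\sigma(\Lambda_1)$, so $\mu\ne\theta$.

Suppose $\delta(\mu)\ne0$ and $v(\mu-\theta)>\rho$. Then $v(\theta-\lambda_{a'})=v(\mu-\lambda_{a'})$ for all $a'$. So $\theta$ falls under Case 2 with the same $\rho$ and $\mathcal N$, and by (10) with the same index $a$. Now (11) gives $a\in\mathcal I_2$, whereas its counterpart for $\theta$ gives $a\in\mathcal I_1$. This is impossible. Hence $v(\mu-\theta)\le\rho$, so $\mu\ne\theta$ and $\delta(\mu)\lesssim\mu-\theta$. The argument for $\delta(\theta)$ is symmetric. □

In particular, the step from an admissible $\mathscr S_k$ is defined. Take Ritz bases $Z=[z^i]$ and $Z_\perp=[w^j]$, with Ritz values $\mu_i$ and $\theta_j$. Put

$$d_{ji}=|\theta_j-\mu_i|,\qquad\|X\|_*=\max_{j,i}d_{ji}^{1/2}|X_{ji}|.$$

Then $|B_{ji}|=d_{ji}|K_{ji}|$. Lemma 3.2 and the triangle inequality give

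$$|\lambda_a-\mu_i|(w^j_a)^2\lesssim d_{ji},\qquad|\lambda_a-\theta_j|(z^i_a)^2\lesssim d_{ji}. \tag{12}$$

**Lemma 3.3.** *Let $\mathscr S_k$ be admissible.*

*i) $d_{ji}K_{ji}^2\lesssim\min\{\delta(\mu_i),\delta(\theta_j)\}$ for all $j,i$.*

*ii) For every $X\in\mathbb K^{p,q}$, each of the matrices*

$$XK^TK,\qquad KX^TK,\qquad KK^TX,\qquad H^{-1}(KB^TX+KX^TB+BX^TK+XB^TK)$$

*has $*$-norm $\lesssim\|X\|_*$.*

**Proof.** i) We have $B_{ji}=\sum_aw_a^j(\lambda_a-\mu_i)z_a^i$. By Lemma 3.2 i) and (12), $B_{ji}^2\lesssim\delta(\mu_i)d_{ji}$. The same holds with $\theta_j$ in place of $\mu_i$.

ii) Regard the positions $(j,l),(m,l),(m,i),(j,i)$ as a cycle, in which neighbors share a row or a column. Label them $\alpha_1,\dots,\alpha_4$ in any order, and let $d_{\max}$ be the largest of the four numbers $d_\alpha$. We claim that

$$d_{\max}K_{\alpha_1}K_{\alpha_2}\lesssim(d_{\alpha_3}d_{\alpha_4})^{1/2}. \tag{13}$$

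By i) and Lemma 3.2 iii), $K_\alpha\lesssim1$, and $K_\alpha^2\lesssim d_{\alpha'}/d_\alpha$ whenever $\alpha'$ is a neighbor of $\alpha$. Each of the four distances is at most the sum of the other three, so at least two of them are $\asymp d_{\max}$. Up to symmetry there are three cases.

* They belong to $\alpha_3,\alpha_4$. Then (13) follows from $K\lesssim1$.
* They belong to $\alpha_1,\alpha_2$. Match these two positions with distinct neighbors among $\alpha_3,\alpha_4$, and multiply the two bounds.
* They belong to $\alpha_1,\alpha_3$. We need $K_{\alpha_1}^2K_{\alpha_2}^2\lesssim d_{\alpha_4}/d_{\alpha_1}$. This is clear if $\alpha_4$ is a neighbor of $\alpha_1$. Otherwise $\alpha_2$ is a neighbor of both, and the product is $\lesssim(d_{\alpha_2}/d_{\alpha_1})(d_{\alpha_4}/d_{\alpha_2})$.

The entry in position $\alpha_4=(j,i)$ of each matrix in ii) is a sum of terms bounded in modulus by $d_{\max}|K_{\alpha_1}K_{\alpha_2}X_{\alpha_3}|/d_{\alpha_4}$. Multiply by $d_{\alpha_4}^{1/2}$ and use (13). □

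### 3.3. The numerators

So far we know only that $K\lesssim1$. To gain the factor $\tau$, take $a\ne b$, both in $\mathcal I_1$ or both in $\mathcal I_2$. Put

$$\Omega=\mathbf e^b(\mathbf e^a)^T-\mathbf e^a(\mathbf e^b)^T,\qquad Q=Q(t)=\exp(t\Omega)=\operatorname{diag}(Q_1,Q_2).$$

Rotating $\mathscr S_0$ by $Q$ replaces $G$ by $Q_1GQ_2^T$. Differentiation at $t=0$ thus defines a derivation $D$ as in Lemma 3.1. If we display the dependence of the iterates on the matrix and the start, then

$$\mathscr S_k(A,Q\mathscr S_0)=Q\,\mathscr S_k(Q^TAQ,\mathscr S_0). \tag{14}$$

The *velocity* of a moving subspace with orthonormal basis $Z(t)$ is $Z_\perp^T\dot Z(0)$. We always express it in the Ritz bases at $t=0$. Let $X_k^{ab}$ be the velocity of $\mathscr S_k(Q^TAQ,\mathscr S_0)$. Then the left side of (14) has velocity

$$Z_\perp^T\Omega Z+X_k^{ab}. \tag{15}$$

If $\mathscr S_k$ is admissible, this velocity is $\lesssim\tau$, because $DT\lesssim\tau$. Also $Z_\perp^T\Omega Z\lesssim\tau$, because $\Omega$ leaves $\mathscr S$ invariant. Hence

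$$X_k^{ab}\lesssim\tau\qquad\text{whenever }\mathscr S_k\text{ is admissible}. \tag{16}$$

We prove the following statement by induction. The $*$-norm in it is that of $\mathscr S_k$.

> $(\mathrm H_k)$ The subspace $\mathscr S_k$ is admissible, and $\|X_k^{ab}\|_*\lesssim\tau|\lambda_a-\lambda_b|^{1/2}$ for all pairs $a,b$ as above.

Statement $(\mathrm H_0)$ holds, since $T=\tau G$ and $X_0^{ab}=0$.

**Lemma 3.4.** *If $(\mathrm H_k)$ holds, then the correction at $\mathscr S_k$ satisfies $K\lesssim\tau$.*

**Proof.** Let $(\mu,z)=(\mu_i,z^i)$ and $(\theta,w)=(\theta_j,w^j)$. Admissibility gives

$$z_b\lesssim\tau\quad(b\in\mathcal I_1),\qquad w_b\lesssim\tau\quad(b\in\mathcal I_2). \tag{17}$$

We claim that

$$(\lambda_b-\mu)z_b\lesssim\delta(\mu)+\tau\big(\delta(\mu)|\lambda_b-\mu|\big)^{1/2}\qquad(b\in\mathcal I_2). \tag{18}$$

For $\delta(\mu)=0$ this follows from Lemma 3.2 i). Otherwise choose $a\in\mathcal I_2$ with $z_a\asymp1$. Lemma 3.2 i) gives $\lambda_a-\mu\lesssim\delta(\mu)$, which settles the case $b=a$.

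For $b\ne a$, differentiate the simple Ritz value $\mu$ along the left side of (14). By (15),

$$\tfrac12D\mu=z^T(A-\mu I)\Omega z+\sum_mB_{mi}(X_k^{ab})_{mi}.$$

The first term on the right equals $(\lambda_b-\lambda_a)z_az_b$. The sum is $\lesssim\delta(\mu)^{1/2}\|X_k^{ab}\|_*$ by Lemma 3.3 i). The left side is $\lesssim\delta(\mu)$ by Lemma 3.2 ii). Therefore

$$(\lambda_b-\lambda_a)z_b\lesssim\delta(\mu)+\tau\big(\delta(\mu)|\lambda_b-\lambda_a|\big)^{1/2}.$$

Since $\lambda_a-\mu\lesssim\delta(\mu)$, this yields (18).

The velocity of the orthogonal complement is the negative transpose of (15). So (18) also holds for $(\theta,w)$ and $b\in\mathcal I_1$. Now

$$B_{ji}=\sum_{b\in\mathcal I_2}w_b(\lambda_b-\mu)z_b+\sum_{b\in\mathcal I_1}z_b(\lambda_b-\theta)w_b+(\theta-\mu)\sum_{b\in\mathcal I_1}z_bw_b.$$

By (12), (17) and (18), each term of the first sum is

$$\lesssim\tau\delta(\mu)+\tau(\delta(\mu)d_{ji})^{1/2}\lesssim\tau d_{ji}.$$

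The second sum is treated in the same way. The last term is $\lesssim\tau d_{ji}$ by (17). Hence $K_{ji}\lesssim\tau$. □

**Lemma 3.5.** *$(\mathrm H_k)$ implies $(\mathrm H_{k+1})$.*

**Proof.** By Lemma 3.4, $\tan\angle(\mathscr S_k,\mathscr S_{k+1})=\|K\|\lesssim\tau$. So $\mathscr S_{k+1}$ is admissible.

Fix $a,b$, and put $\beta=|\lambda_a-\lambda_b|$ and $X=X_k^{ab}$. The derivative of $Q^TAQ$ at $t=0$ is

$$F=(\lambda_b-\lambda_a)\big(\mathbf e^b(\mathbf e^a)^T+\mathbf e^a(\mathbf e^b)^T\big).$$

It satisfies $F\lesssim\beta$ and, by (17), $Z_\perp^TFZ\lesssim\tau\beta$.

*Step 1: differentiating the Newton step.* Choose moving orthonormal bases for $\mathscr S_k(Q^TAQ,\mathscr S_0)$ and its complement with $\dot Z=Z_\perp X$ and $\dot Z_\perp=-ZX^T$ at $t=0$. Then

$$\begin{aligned}\dot M&=B^TX+X^TB+Z^TFZ,\\ \dot C&=-BX^T-XB^T+Z_\perp^TFZ_\perp,\\ \dot B&=H(X)+Z_\perp^TFZ.\end{aligned}$$

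Differentiating (5) gives

$$H(X+\dot K)=KB^TX+KX^TB+BX^TK+XB^TK+R, \tag{19}$$

where

$$R=KZ^TFZ-Z_\perp^TFZ_\perp K-Z_\perp^TFZ\lesssim\tau\beta.$$

The matrices $Y=Z+Z_\perp K$ and $\hat Y=Z_\perp-ZK^T$ span $\mathscr S_{k+1}$ and its complement. Put

$$E=\hat Y^T\dot Y=X+\dot K+KX^TK,\qquad E'=(I+KK^T)^{-1}E(I+K^TK)^{-1}.$$

If $Z^+,Z_\perp^+$ are the Ritz bases at $\mathscr S_{k+1}$, then

$$X_{k+1}^{ab}=(Z_\perp^+)^T\hat YE'Y^TZ^+. \tag{20}$$

*Step 2: the estimate in the old norm.* The square matrices $(Z_\perp^+)^T\hat Y$ and $Y^TZ^+$ have singular values at least one. So (16) and (20) give $E\lesssim\tau$.

If $d_{ji}\le\beta$, it follows that $d_{ji}^{1/2}E_{ji}\lesssim\tau\beta^{1/2}$. If $d_{ji}>\beta$, then (19) and Lemma 3.3 ii) give

$$d_{ji}^{1/2}E_{ji}\lesssim\|X\|_*+\tau\beta d_{ji}^{-1/2}\lesssim\tau\beta^{1/2}.$$

By the Cayley–Hamilton theorem, $(I+K^TK)^{-1}$ and $(I+KK^T)^{-1}$ are polynomials in $K^TK$ and $KK^T$ with finite coefficients. Another application of Lemma 3.3 ii) yields

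$$d_{ji}^{1/2}E'_{ji}\lesssim\tau\beta^{1/2}\qquad\text{for all }j,i. \tag{21}$$

*Step 3: passing to the new norm.* The $i$th column of $Y$ is $y^i=z^i+\sum_jK_{ji}w^j$. It is finite. By Lemma 3.2 i), (12) and Lemma 3.3 i),

$$|\lambda_{a'}-\mu_i|(y^i_{a'})^2\lesssim\delta(\mu_i)\qquad\text{for all }a'.$$

Let $(\mu^+,z^+)$ be a Ritz pair of $\mathscr S_{k+1}$, and put $\Delta=|\mu^+-\mu_i|$. We claim that

$$\Delta\,\langle z^+,y^i\rangle^2\lesssim\delta(\mu_i). \tag{22}$$

This is clear if $\Delta\le\delta(\mu_i)$. Otherwise $\delta(\mu^+)\le2\Delta$, and Lemma 3.2 i), applied to $\mathscr S_{k+1}$, gives $|\lambda_{a'}-\mu_i|(z^+_{a'})^2\lesssim\Delta$ for all $a'$. Since $y^i\in\mathscr S_{k+1}$,

$$(\mu^+-\mu_i)\langle z^+,y^i\rangle=\langle z^+,(A-\mu_iI)y^i\rangle\lesssim(\Delta\,\delta(\mu_i))^{1/2},$$

which proves (22).

In the same way, $|\theta^+-\theta_j|\langle w^+,\hat y^j\rangle^2\lesssim\delta(\theta_j)$ for the columns $\hat y^j$ of $\hat Y$ and the Ritz pairs $(\theta^+,w^+)$ of $\mathscr S_{k+1}^\perp$. From $|\theta^+-\mu^+|\le|\theta^+-\theta_j|+d_{ji}+|\mu_i-\mu^+|$ we conclude that

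$$|\theta^+-\mu^+|\,\langle w^+,\hat y^j\rangle^2\langle z^+,y^i\rangle^2\lesssim\delta(\theta_j)+d_{ji}+\delta(\mu_i)\lesssim d_{ji}.$$

By (20), the entry of $X_{k+1}^{ab}$ belonging to $w^+,z^+$ is $\sum_{j,i}\langle w^+,\hat y^j\rangle E'_{ji}\langle z^+,y^i\rangle$. After multiplication by $|\theta^+-\mu^+|^{1/2}$ it is $\lesssim\tau\beta^{1/2}$, by (21). □

### 3.4. The convergence theorems

We return to real matrices. In both theorems $p$, $q$ and a probability density for $G$ on $\mathbb R^{p,q}$ are fixed, and the constants may depend on them.

**Theorem 3.6.** *For every integer $N\ge1$ and every $\varepsilon>0$ there is a constant $c$ with the following property. Let $A$ be any symmetric matrix satisfying (1) and (2), and let $0<\tau\le1/c$. With probability at least $1-\varepsilon$, the first $N$ steps of MBNM from (3) are defined, and*

$$\tan\varphi_k\le c\tau\quad(0\le k\le N),\qquad\|\Delta Z^{(k)}\|\le c\tau,\quad r_{k+1}\le(c\tau)^2r_k\quad(0\le k<N).$$

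**Proof.** The last inequality follows from the second and (6), since $\|\Delta Z\|=\|K\|$.

Suppose that no constant works. Then for every $\ell$ there are a diagonal matrix $A_\ell$ and a number $\tau_\ell\le1/\ell$ such that the assertion with $c=\ell$ fails on a set $\mathcal F_\ell$ of matrices $G$ of probability greater than $\varepsilon$. These sets are semialgebraic, hence measurable.

Form $\mathbb F_0$ from the sequence $(A_\ell,\tau_\ell)$. Since $\mathbb F_0$ is countable, the real matrices with algebraically dependent entries over $\mathbb F_0$ form a null set. Its complement contains a compact set $\mathcal G$ of probability greater than $1-\varepsilon$. Choose $G_\ell\in\mathcal F_\ell\cap\mathcal G$. The resulting $G\in\mathbb K^{p,q}$ has $\operatorname{st}G\in\mathcal G$, so it is generic.

By Lemmas 3.4 and 3.5, the subspaces $\mathscr S_0,\dots,\mathscr S_N$ are admissible, and the corrections are $\lesssim\tau$. Hence there is a real $c$ such that the assertion holds for $(A_\ell,\tau_\ell,G_\ell)$ for infinitely many $\ell$. For $\ell>c$ this contradicts $G_\ell\in\mathcal F_\ell$. □

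**Theorem 3.7.** *For all $\eta,\varepsilon>0$ there is $\tau_0>0$ with the following property. Let $A$ be any symmetric matrix satisfying (1) and (2), and let*

$$0<\tau\le\min\{\tau_0,\ (\gamma/\|A\|)^\eta\}.$$

*With probability at least $1-\varepsilon$, all steps of MBNM from (3) are defined, the iterates enter $\mathscr B$ within $N=\lfloor1/(2\eta)\rfloor+1$ steps, and they converge cubically to $\mathscr S$.*

**Proof.** Take $c$ from Theorem 3.6 and require $\tau_0\le1/c$. We have $r_0\le\|A\|\le\tau^{-1/\eta}\gamma$. On the event of that theorem,

$$r_N\le c^{2N}\tau^{2N-1/\eta}\gamma,\qquad\varphi_N\le\pi/4.$$

Since $2N>1/\eta$, we get $r_N\le\gamma/3$ if $\tau_0$ is small enough. Proposition 2.2 iii) gives $\mathscr S_N\in\mathscr B$, and Proposition 2.2 i) finishes the proof. □

For each $\eta$, the restriction $\tau\le\tau_0$ becomes redundant once $\gamma/\|A\|$ is small enough. This is the meaning of the radius $(\gamma/\|A\|)^{o(1)}$.

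## 4. Examples

**Example 4.1** (*The exceptional set is needed*). Let $A=\operatorname{diag}(0,\gamma,1)$ with $0<\gamma<1$, and let the target be the line through $\mathbf e^1$. Start from the unit vector

$$z=\big(1-\gamma,\ \sqrt\gamma,\ \sqrt{\gamma-\gamma^2}\big)^T.$$

Then $\sin^2\varphi_0=2\gamma-\gamma^2$ and $z^TAz=\gamma$. Since $z_2\ne0$, the matrix in (4) is nonsingular. The new vector $y$ satisfies $(A-\gamma I)y=mz$ for a scalar $m$. The second component forces $m=0$, so $y$ is a multiple of $\mathbf e^2$.

Thus one step produces the wrong eigenvector exactly. Adding eigenvalues $-1$ to the target and eigenvalues $1$ to its complement gives such examples for all $q\ge1$ and $p\ge2$. In these dimensions, Theorem 3.7 cannot hold for all starts in the ball when $\eta<1/2$.

**Example 4.2** (*The constant $1/2$ is optimal*). Let $A=\operatorname{diag}(-\gamma/2,\gamma/2)$ and $z=(1,1)^T/\sqrt2$. Then $r=\gamma/2$ and $M=C=0$, so the step is undefined. For

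$$V=-A+s\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad s>0,$$

the vector $z$ is the continuation of the upper eigenvector along $A+tV$, $0\le t\le1$. Moreover $\|V\|\to\gamma/2$ as $s\to0$.

**Example 4.3** (*Perturbed eigenvectors*). The tests in [11] start from randomly perturbed eigenvectors. Consider $\operatorname{im}(U_2+\tau W)$, where $W$ has independent standard normal entries. This is (3) with

$$G=W_1(I+\tau W_2)^{-1},\qquad W_i=U_i^TW.$$

The law of $G$ does not depend on $A$. Conditioning on $W_2$ shows that it tends to the standard normal law in total variation as $\tau\to0$. Theorems 3.6 and 3.7 therefore hold for these starts too.

## 5. Conclusions

1. For every distribution of the eigenvalues with $\gamma>0$, the undamped method converges from the corresponding invariant subspace of any symmetric matrix at distance less than $\gamma/2$ from $A$. The constant is optimal and does not depend on the dimension. In continuation, $\gamma$ is the gap at the new point.
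2. In the worst case, the admissible initial angle can be as small as $O((\gamma/\|A\|)^{1/2})$.
3. In fixed dimension, most starts of the form (3) tolerate an initial angle of size $(\gamma/\|A\|)^{o(1)}$, uniformly over all spectra.

The constants in Theorems 3.6 and 3.7 come from a compactness argument and depend on $n$. The theorems therefore explain the experiment in [11] qualitatively but do not predict its numbers. We have not decided whether the radius for most starts can be chosen entirely independent of $\gamma$.

## References

[1] P.-A. Absil, R. Sepulchre, P. Van Dooren, R. Mahony, Cubically convergent iterations for invariant subspace computation, SIAM J. Matrix Anal. Appl. 26 (2004) 70–96.

[2] S. Batterson, J. Smillie, The dynamics of Rayleigh quotient iteration, SIAM J. Numer. Anal. 26 (1989) 624–636.

[3] R. Bhatia, Matrix Analysis, Springer, New York, 1997.

[4] R. Bhatia, C. Davis, A. McIntosh, Perturbation of spectral subspaces and solution of linear operator equations, Linear Algebra Appl. 52/53 (1983) 45–67.

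[5] F. Chatelin, Simultaneous Newton's iteration for the eigenproblem, Computing Suppl. 5 (1984) 67–74.

[6] J.W. Demmel, Three methods for refining estimates of invariant subspaces, Computing 38 (1987) 43–57.

[7] A.W.M. Dress, W. Wenzel, Valuated matroids, Adv. Math. 93 (1992) 214–250.

[8] A. Edelman, T.A. Arias, S.T. Smith, The geometry of algorithms with orthogonality constraints, SIAM J. Matrix Anal. Appl. 20 (1998) 303–353.

[9] A.J. Engler, A. Prestel, Valued Fields, Springer, Berlin, 2005.

[10] U. Helmke, K. Hüper, J. Trumpf, Newton's method on Graßmann manifolds, arXiv:0709.2205 (2007).

[11] R. Lösche, H. Schwetlick, G. Timmermann, A modified block Newton iteration for approximating an invariant subspace of a symmetric matrix, Linear Algebra Appl. 275–276 (1998) 381–400.

[12] R.D. Pantazis, D.B. Szyld, Regions of convergence of the Rayleigh quotient iteration method, Numer. Linear Algebra Appl. 2 (1995) 251–269.

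[13] B.N. Parlett, The Symmetric Eigenvalue Problem, SIAM, Philadelphia, PA, 1998.
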